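# A Short Proof of the Risk Bound for Directed Acyclic Graph Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Wang, Li and Ye (2026) combine candidate directed acyclic graphs by exponential weights computed on held-out data, and state an oracle inequality for the predictive risk of the result. We give a short elementary proof. Following Høgsgaard, Rebeschini and Wegel (2026), we add the test point to the validation sample. We then bound the cost of doing so by one application of Hölder's inequality. The proof covers the weights that the algorithm outputs, whereas the original argument controls their running average, and it gives a smaller remainder under a weaker condition. The original proof relies on three conventions that the printed statement does not list. We keep them, two in weakened form, and show that the statement is false if any one is dropped. For candidate-specific noise variances, where the printed bound fails, we prove a replacement.

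**Keywords:** directed acyclic graphs, exponential weights, oracle inequality, exchangeability.

## 1 Introduction

Different methods for learning a directed acyclic graph (DAG) often disagree on the same data, which makes it natural to combine their outputs. The DAGgr procedure of Wu et al. (2026) does this with weights that are exponential in a validation score. Its main guarantee, Theorem 1 of that paper, says that the aggregate predicts as well as the best of $K$ candidates, up to a term of order $(\log K)/m$ for $m$ validation points. The difficulty is to obtain leading constant one when the design is random, the loss is unbounded, and the weights use all $m$ points at once.

Earlier proofs of such bounds take three routes. The first is **telescoping** (Yang, 2000; Catoni, 2004; Juditsky et al., 2008). It controls the progressive mixture, which averages the weights obtained from $0,1,\dots,m-1$ observations. Wu et al. (2026) take this route, using a cumulant inequality of Catoni (2004, Lemma 3.6.1), bounds on a tilted third moment and on a variance, and sub-exponential moment estimates. Their concluding convexity step applies to the progressive mixture, which is not the output of their algorithm. The second route is **Stein's identity** (Leung and Barron, 2006; Dalalyan and Tsybakov, 2008), which treats the final weights under fixed design. The third is **leave-one-out symmetry**. Høgsgaard et al. (2026) used it to treat the final weights under random design, answering a question of Lecué and Mendelson (2013).

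This last work is the closest to ours, and we borrow its reduction to an inequality for a single observation. The pointwise tilting inequality on which it rests needs a bounded loss and fails for Gaussian data. We show that the inequality still holds on average, which is all that the reduction requires.

**Contributions.**

1. *A short proof.* We derive the risk bound (Theorem 1) from one elementary lemma (Lemma 1). The whole argument is in Section 4.1 and Appendix A.1. It needs no telescoping, cumulant expansion or sub-exponential calculus, and it quotes no result from the aggregation literature.
2. *The scope of the statement.* Read literally, the printed theorem is false. We prove it under the conventions of its original proof and show that none of them can be omitted (Proposition 1).
3. *Fitted variances.* We prove a likelihood version of the bound that allows each candidate its own variance (Theorem 2). The proof of Theorem 1 does not depend on it.

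Sections 2 and 3 describe the model, the estimator and the conditions. Section 4 gives the risk bound, Section 5 examines the conventions, and Section 6 concludes.

## 2 Model Setup

Let $X\in\mathbb R^p$ satisfy
$$
X=UX+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I),\tag{1}
$$
where $U$ is the weighted adjacency matrix of a DAG and row $j$ holds the coefficients of the parents of node $j$. Then $X\sim N(0,\Sigma)$ with $\Sigma$ invertible, and each coordinate has variance at least $\sigma^2$. We observe $n$ independent copies of $X$, and $X$ itself serves as an independent test point. For a fixed matrix $V$ and $s>0$, the predictive risk and the log-likelihood (up to a constant) are
$$
R(V)=\mathbb E\|X-VX\|^2,\qquad l_{V,s}(x)=-\frac{\|x-Vx\|^2}{2s^2}-p\log s .
$$

**Notation.** The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. The variables $g,g_1,g_2,\dots$ are independent standard normals, with distribution function $\Phi$.

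## 3 Directed Acyclic Graph Aggregation

Fix a learning rate $\lambda>0$ and positive prior weights $\pi_1,\dots,\pi_K$ that sum to one.

**Algorithm 1** (DAGgr; Wu et al., 2026).

- **Step 1: Splitting.** Independently of the data, choose a training sample $\mathcal S_1$ and a complementary validation sample $\mathcal S_2$ of size $m=n-n_{\rm train}$. The default is $m=n/2$.
- **Step 2: Fitting.** Compute $\widehat U^{(k)}$ and $\widehat\sigma_k$ from $\mathcal S_1$, for $k=1,\dots,K$.
- **Step 3: Weighting.** Form $\sum_kw_k\widehat U^{(k)}$, where $w$ is the probability vector with
$$
w_k\propto\pi_k\exp\Big\{\lambda\sum_{i\in\mathcal S_2}l_{\widehat U^{(k)},\widehat\sigma_k}(x_i)\Big\}.
$$
- **Step 4: Averaging.** Output the mean $\widetilde U$ of these matrices over $L$ random splits.

Wu et al. write the output as $\sum_kw_k\widehat U^{(k)}$ with $w$ averaged over splits, without saying which fit is meant when the fits vary. We pair each weight vector with the fits from its own split. The two descriptions agree for candidate matrices given in advance, and for $L=1$, the case that their proof considers.

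### 3.1 The Stated Bound and Its Conditions

Theorem 1 of Wu et al. (2026) asserts that
$$
\mathbb E\|X-\widetilde UX\|^2\le\min_k\Big\{\mathbb E\|X-\widehat U^{(k)}X\|^2+\frac{2\log(1/\pi_k)}{\lambda m}\Big\}\tag{2}
$$
under the following conditions.

- **(C1)** (*Bounded coefficients.*) All entries of $U$ and of the $\widehat U^{(k)}$ lie in $[-A,A]$.
- **(C2)** (*Tuning.*) With $d_1$ a sub-exponential constant of the data, $d_2=1/(4e)$, $d_3=8e^4d_1^2$ and $d_4=16\sqrt2\,d_1^2$, we have $6\lambda pA^2\le d_2/d_1$ and
$$
36\lambda pA^2\Big[\exp(72e^2d_1^2\lambda^2pA^2)+\tfrac{d_4}{2}\exp(36d_3\lambda^2pA^2)\Big]\le1 .
$$

Their proof also uses three conventions, which we make explicit.

- **(A1)** (*Common variance.*) Step 3 uses $\widehat\sigma_k=s$ for all $k$, with a fixed $s^2\in[1/2,1]$.
- **(A2)** (*Meaning of $d_1$.*) The constant is $d_1=\sup_{j\ge1}j^{-1}(\mathbb E\|X\|^{2j})^{1/j}$. In particular, $d_1\ge\mathbb E\|X\|^2$.
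- **(A3)** (*Size of the residuals.*) For all $k$, $\|I-\widehat U^{(k)}\|_{\rm op}^2\le4pA^2\max(1,d_1)$.

None of these asks for more than the original proof does. That proof replaces the log-likelihood by $-\|x-\widehat U^{(k)}x\|^2$, which is (A1) with $s^2=1/2$; the factor 2 in (2) corresponds to $s^2=1$. It applies $d_1$ to the squared norm of a whole observation, which is (A2). Finally, it bounds both $\|x-Ux\|$ and $\|\widehat U^{(k)}x-Ux\|$ by $\sqrt p\,A\|x\|$, which implies (A3).

## 4 Theoretical Properties

We state the risk bound under a single scale-free condition, and then prove the lemma on which it rests.

**Theorem 1.** *Suppose that Step 3 uses a fixed common variance $s^2>0$, and put $\eta=\lambda/(2s^2)$.*

*(a) If $\eta R(\widehat U^{(k)})\le1/30$ almost surely for every $k$, then for all $m,L\ge1$,*
$$
\mathbb E\|X-\widetilde UX\|^2\le\min_k\Big\{\mathbb E\|X-\widehat U^{(k)}X\|^2+\frac{2s^2\log(1/\pi_k)}{\lambda(m+1)}\Big\}.\tag{3}
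$$

*(b) Under (C1), (C2) and (A1)–(A3), the hypothesis of (a) holds. Hence (2) holds, even with $m+1$ in place of $m$.*

**Remark 1** (When (A3) is automatic). If $\sigma\ge1$ and $A\ge1/p$, then (C1) and (A2) imply (A3), because $\|I-\widehat U^{(k)}\|_{\rm op}\le1+pA\le2pA$ and $d_1\ge p$. So in the model with known unit noise variance and $A\ge1/p$, the bound (2) follows from (C1) and (C2) alone, with $d_1$ as in (A2).

**Remark 2** (What is not needed). Part (a) uses neither acyclicity nor bounded coefficients. Part (b) uses neither the first inequality of (C2) nor the exponential factors in the second.

### 4.1 Reweighting by the Test Point

Start from the weighted mean of the candidates' losses at the test point. There are two ways to lower it: average the candidates before computing the loss, or let the weights see the test point. The lemma says that, in expectation, the first saves at least as much as the second.

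**Lemma 1.** *Let $X$ be a centered Gaussian vector, let $B_1,\dots,B_K$ be fixed matrices, and let $w$ be a fixed probability vector. For $\eta>0$ put*
$$
\ell_k=\|B_kX\|^2,\qquad \bar B=\sum_kw_kB_k,\qquad Z=\sum_kw_ke^{-\eta\ell_k},\qquad q_k=\frac{w_ke^{-\eta\ell_k}}{Z}.
$$
*If $\eta\,\mathbb E\ell_k\le1/30$ for every $k$, then $\mathbb E\|\bar BX\|^2\le\mathbb E\sum_kq_k\ell_k$.*

*Proof.* Write $\bar\ell=\sum_kw_k\ell_k$, $D_k=\|(B_k-\bar B)X\|^2$ and $P_k=\|(B_k+\bar B)X\|^2$. The saving from averaging is
$$
\bar\ell-\|\bar BX\|^2=\sum_kw_kD_k.\tag{4}
$$
The saving from reweighting is
$$
\begin{aligned}
\bar\ell-\sum_kq_k\ell_k&=\frac1Z\sum_kw_k(\bar\ell-\ell_k)\big(e^{-\eta\ell_k}-e^{-\eta\bar\ell}\big)\\
&\le\eta e^{\eta\bar\ell}\sum_kw_k(\ell_k-\bar\ell)^2\le\eta e^{\eta\bar\ell}\sum_kw_kD_kP_k .
\end{aligned}\tag{5}
$$
The equality uses $\sum_kw_k(\bar\ell-\ell_k)=0$. The first inequality holds because $Z\ge e^{-\eta\bar\ell}$ by Jensen's inequality and $t\mapsto e^{-\eta t}$ is $\eta$-Lipschitz on $[0,\infty)$. For the second, recenter the variance at $\|\bar BX\|^2$, which can only increase it, and note that $(\ell_k-\|\bar BX\|^2)^2\le D_kP_k$ by Cauchy–Schwarz.

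Each of $D_k$, $P_k$ and $\bar\ell$ is a nonnegative quadratic form in $X$. After diagonalization, such a form $Y$ is a convex combination of variables $g_j^2\,\mathbb EY$. Jensen's inequality therefore gives $\mathbb EY^3\le15(\mathbb EY)^3$, and $\mathbb Ee^Y\le(1-2\mathbb EY)^{-1/2}$ if $\mathbb EY<1/2$. Here $3\eta\,\mathbb E\bar\ell\le1/10$, and $\eta\,\mathbb EP_k\le2/15$ because $P_k\le2\ell_k+2\bar\ell$. By Hölder's inequality with exponents $(3,3,3)$,
$$
\mathbb E\big[D_k\cdot\eta P_k\cdot e^{\eta\bar\ell}\big]\le\Big(15\cdot15\,(2/15)^3\cdot\sqrt{5/4}\Big)^{1/3}\mathbb ED_k=\Big(\frac{4\sqrt5}{15}\Big)^{1/3}\mathbb ED_k\le\mathbb ED_k .
$$
So the saving in (5) has expectation at most that of the saving in (4), which is the claim. ∎

**Remark 3** (Relation to the tilting inequality). For bounded losses, Høgsgaard et al. (2026, Lemmas 1 and 2) prove the corresponding inequality pointwise, and they also subtract a constant from the exponential as in (5). Without boundedness the pointwise inequality fails for every $\eta$. Indeed, if $w=(1/2,1/2)$ and $\ell_1=0$, its two sides are $\ell_2/4$ and $\ell_2/(1+e^{\eta\ell_2})$. Their expansion is around $q$. Ours is around $w$, which does not depend on $X$, so (5) can be integrated term by term. For the progressive mixture, the idea of requiring a one-step inequality only in the mean appears in Juditsky et al. (2008).

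## 5 Necessity of the Conventions

The three conventions cannot be removed by a better proof.

**Proposition 1.** *The bound (2) can fail under (C1) and (C2), with $\sigma=1$, $K=2$, $L=1$, equal halves and the uniform prior, in each of the following situations:*

*(a) (A2) and (A3) hold, but each $\widehat\sigma_k$ is fitted by maximum likelihood on $\mathcal S_1$;*

*(b) (A1) and (A3) hold, but $d_1$ is the largest sub-exponential constant of a squared coordinate $X_j^2$;*

*(c) (A1) and (A2) hold, but (A3) is dropped.*

### 5.1 Candidate-Specific Variances

With fitted variances, the weights reward likelihood rather than squared error. An oracle inequality does hold for the likelihood, provided that we average the parameters $(U/\sigma,1/\sigma)$. The negative log-likelihood is convex in these parameters, as exploited by Städler et al. (2010).

**Theorem 2.** *Consider one split and condition on $\mathcal S_1$. Let the $\widehat\sigma_k>0$ be arbitrary, let $w$ be given by Step 3, and define*
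$$
\frac1{\check\sigma}=\sum_k\frac{w_k}{\widehat\sigma_k},\qquad \check U=\check\sigma\sum_k\frac{w_k}{\widehat\sigma_k}\widehat U^{(k)} .
$$
*If $\lambda\|\mathrm{Cov}(X-\widehat U^{(k)}X)\|_{\rm op}\le\widehat\sigma_k^2/6$ for every $k$, then*
$$
-\mathbb E\,l_{\check U,\check\sigma}(X)\le\min_k\Big\{-\mathbb E\,l_{\widehat U^{(k)},\widehat\sigma_k}(X)+\frac{\log(1/\pi_k)}{\lambda m}\Big\}.
$$

**Remark 4** (A dimension-free learning rate). For a candidate equal to $(U,\sigma)$, the condition reads $\lambda\le1/6$, whatever the value of $p$. If all the $\widehat\sigma_k$ are equal, then $\check U=\widetilde U$, and Theorem 2 gives (3) with $m$ in place of $m+1$.

## 6 Conclusion and Discussion

The risk bound for DAGgr follows from the symmetry between test and validation points, together with a comparison of the two savings (4) and (5). Gaussianity enters that comparison only through a third moment and an exponential moment of quadratic forms. The results concern candidates fitted on the training sample and the aggregate before pruning. We do not address refitting on the full sample, or the effect of pruning on the risk.

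## A Proofs

Throughout, $B_k=I-\widehat U^{(k)}$.

### A.1 Proof of Theorem 1

(a) Since $R$ is convex, it suffices to treat one split, and we condition on $\mathcal S_1$. Let $x_1,\dots,x_m$ be the validation points and put $x_0=X$. Following Høgsgaard et al. (2026), consider the normalized weights computed from all $m+1$ points:
$$
q_k\propto\pi_ke^{-\eta S_k},\qquad S_k=\sum_{i=0}^m\|B_kx_i\|^2 .
$$
Then $q_k\propto w_ke^{-\eta\|B_kx_0\|^2}$, and $q$ is symmetric in $x_0,\dots,x_m$. Applying Lemma 1 conditionally on $x_1,\dots,x_m$, and then using this symmetry, we get
$$
\mathbb E\|X-\widetilde UX\|^2\le\mathbb E\sum_kq_k\|B_kx_0\|^2=\frac1{m+1}\,\mathbb E\sum_kq_kS_k .
$$
By Jensen's inequality, for every $j$,
$$
\eta\sum_kq_kS_k\le\log\sum_kq_ke^{\eta S_k}=-\log\sum_k\pi_ke^{-\eta S_k}\le\eta S_j+\log(1/\pi_j).\tag{6}
$$
Since $\mathbb ES_j=(m+1)R(\widehat U^{(j)})$, averaging over $\mathcal S_1$ and minimizing over $j$ gives (3).

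(b) We have $R(\widehat U^{(k)})\le\|B_k\|_{\rm op}^2\,\mathbb E\|X\|^2\le4pA^2d_1\max(1,d_1)$. The bracket in (C2) is at least $1+9d_1^2\ge6d_1\max(1,d_1)$, and (A1) gives $\eta\le\lambda$. Hence $\eta R(\widehat U^{(k)})\le4/(36\cdot6)<1/30$. As $s^2\le1$, (3) implies (2). ∎

### A.2 Proof of Proposition 1

(a) Take $p=2$, $X_1=\epsilon_1$, $X_2=\sqrt{160}\,X_1+\epsilon_2$ and $A=13$. The candidates are $\widehat U^{(1)}=U$ and $\widehat U^{(2)}=0$, with risks $R_1=2$ and $R_2=162$. Let $\lambda=1/(4m)$ and $m\to\infty$. Then (C2) holds eventually, and (A3) holds by Remark 1.

By the law of large numbers, in probability,
$$
\widehat\sigma_k^2=\frac1{2m}\sum_{i\in\mathcal S_1}\|B_kx_i\|^2\to\frac{R_k}2,\qquad \frac1m\sum_{i\in\mathcal S_2}l_{\widehat U^{(k)},\widehat\sigma_k}(x_i)\to-1-\log\frac{R_k}2 .
$$
Thus $w_2/w_1\to81^{-1/4}=1/3$, so $w_2\to1/4$. The left side of (2) is $2+160\,\mathbb Ew_2^2\to12$, while the right side is at most $2+8\log2<8$.

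(b) Take $p=2r+3$ and $A=s=m=1$. The true graph has two roots, each with $r$ children of its own, and an isolated node $p$. All edge coefficients equal one. Let $T_k$ be the sum of the children of root $k$. Then $T_1$, $T_2$ and $X_p$ are independent, and $T_k\sim N(0,v)$ with $v=r^2+r$.

Candidate 1 predicts $X_p$ by $T_1$, candidate 2 predicts it by $T_2/2$, and neither has other edges. Since $\|B_k\|_{\rm op}\le1+\sqrt r\le2\sqrt p$, (A3) holds. The coordinatewise $d_1$ does not depend on $r$, so $\lambda=r^{-3/2}$ satisfies (C2) for large $r$.

As $r\to\infty$, the variable $(\|B_1X\|^2-\|B_2X\|^2)/v$ converges in law to $g_1^2-g_2^2/4$, and $\lambda v\to\infty$. Hence $w_1$ converges in law to a Bernoulli variable with mean $\kappa=P(|g_1|<|g_2|/2)>0$. Therefore
$$
\mathbb ER(\widetilde U)-R(\widehat U^{(2)})=v\,\mathbb E\big(w_1^2+\tfrac14w_2^2-\tfrac14\big)=\big(\tfrac34\kappa+o(1)\big)r^2,
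$$
whereas (2) allows only $2r^{3/2}\log2$.

(c) Take $p=2$, $s=1$, $A=m^{-1/2}$, $X_1=\epsilon_1$ and $X_2=AX_1+\epsilon_2$. The candidates are $U$ and $-U$. Let $\lambda=\sqrt m$ and $m\to\infty$. Since $d_1$ stays bounded, $\lambda^2A^2=1$ and $\lambda A^2\to0$, (C2) holds eventually.

We have $w_2\ge1/2$ exactly when $\sum_{i\in\mathcal S_2}x_{i1}x_{i2}\le0$. Conditioning on the first coordinates shows that this event has probability
$$
\mathbb E\,\Phi\Big(-\Big(\frac1m\sum_{i\in\mathcal S_2}x_{i1}^2\Big)^{1/2}\Big)\to\Phi(-1).
$$
Therefore $\mathbb ER(\widetilde U)-R(U)=4A^2\,\mathbb Ew_2^2\ge(\Phi(-1)+o(1))/m$, whereas (2) allows only $2m^{-3/2}\log2$. ∎

### A.3 Proof of Theorem 2

We adapt the integration by parts of Leung and Barron (2006) to random design. We use the following case of Brascamp and Lieb (1976, Theorem 4.1): if a probability density is proportional to $e^{-F}$, with $F$ twice continuously differentiable and $\nabla^2F\succeq cI$ for some $c>0$, then its covariance matrix is at most $c^{-1}I$.

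Stack the vectors $\Sigma^{-1/2}x_i$, $i\in\mathcal S_2$, into $z\sim N(0,I_{mp})$, and put
$$
M_k=I_m\otimes(B_k\Sigma^{1/2}/\widehat\sigma_k),\qquad Q_k=M_k^\top M_k,\qquad S_k=\tfrac12z^\top Q_kz+mp\log\widehat\sigma_k .
$$
Then $w_k\propto\pi_ke^{-\lambda S_k}$ and $\lambda\|M_k\|_{\rm op}^2\le1/6$. Since $\nabla w_k=-\lambda w_k\sum_jw_j(Q_k-Q_j)z$, Gaussian integration by parts and symmetrization in $j,k$ give
$$
\mathbb E\sum_kw_k\big(\|M_k\|_F^2-z^\top Q_kz\big)=\frac\lambda2\sum_{j,k}\mathbb E\big[w_jw_k\|(Q_k-Q_j)z\|^2\big].\tag{7}
$$

The function $w_jw_ke^{-\|z\|^2/2}$ is even and proportional to $e^{-F}$, where
$$
F=\tfrac13\|z\|^2+\lambda S_j+\lambda S_k+2\log\sum_h\pi_h\exp\big(\tfrac1{12}\|z\|^2-\lambda S_h\big).
$$
Each exponent in the last sum is convex, so the logarithm of the sum is convex and $\nabla^2F\succeq\frac23I$. Consequently
$$
\mathbb E[w_jw_kzz^\top]\preceq\tfrac32\,\mathbb E[w_jw_k]\,I .
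$$
Also, the identity $Q_k-Q_j=M_k^\top(M_k-M_j)+(M_k-M_j)^\top M_j$ gives $\lambda\|Q_k-Q_j\|_F^2\le\frac23\|M_k-M_j\|_F^2$. With $\bar M=\sum_kw_kM_k$, the right side of (7) is therefore at most
$$
\frac12\sum_{j,k}\mathbb E[w_jw_k]\,\|M_k-M_j\|_F^2=\mathbb E\Big[\sum_kw_k\|M_k\|_F^2-\|\bar M\|_F^2\Big].
$$
It follows that $\mathbb E\|\bar M\|_F^2\le\mathbb E\sum_kw_kz^\top Q_kz$.

Finally, $\|\bar M\|_F^2=mR(\check U)/\check\sigma^2$, and $\log\check\sigma\le\sum_kw_k\log\widehat\sigma_k$ by Jensen's inequality. Hence
$$
-m\,\mathbb E\,l_{\check U,\check\sigma}(X)\le\mathbb E\sum_kw_kS_k .
$$
Inequality (6), with $(w,\lambda)$ in place of $(q,\eta)$, completes the proof, because $\mathbb ES_j=-m\,\mathbb E\,l_{\widehat U^{(j)},\widehat\sigma_j}(X)$. ∎
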